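# A Short Proof of the Training Error Bound for Smoothed Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract** MSmoothBoost is a multi-class boosting algorithm that combines output codes with bounded example weights. Its main guarantee, due to Jin and Zhang, bounds the training error by a product with one factor for each round. In this paper we give a short proof of this guarantee. We compute the effect of one update exactly and then apply the inequality $\delta/(1+\lambda\delta)\le\delta$, which replaces both convexity relaxations of the original analysis. The published statement is false as printed: it omits a leading factor, and its normalization of the edge differs from the one in its proof. We prove the corrected statement, with a better rate than the original argument gives, and obtain a margin bound as well. Two counterexamples show that the leading factor cannot be dropped and that our constant in the rate cannot be increased.

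**Keywords** Boosting · Smoothing · Output codes · Training error

## 1 Introduction

Boosting with output codes learns a multi-class classifier from binary ones. Each round splits the classes into two groups, trains a weak classifier to separate the groups, and reweights the examples. MSmoothBoost (Jin and Zhang 2007) adds a parameter $\lambda\ge0$ that limits the influence of any single example. The main theorem of that paper, its Theorem 1, asserts that the training error after $T$ rounds satisfies

$$err_T\le\prod_{t=1}^T(1-\nu_t\gamma_t^2). \tag{1}$$

Here $\gamma_t=1-2\epsilon_t$ is the edge of a weak classifier with weighted error $\epsilon_t$, and $\nu_t\in(0,1]$ accounts for the code and the smoothing.

Inequality (1) needs two corrections. First, its proof iterates a recursion for a potential but omits the initial value. With $k$ classes, this value is

$$C=\frac{(1+\lambda)(k-1)}{1+\lambda(k-1)}. \tag{2}$$

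Second, the proof uses the symbol $\gamma_t$ for $1/2-\epsilon_t$. In the notation of the statement, the published recursion therefore yields

$$err_T\le C\prod_{t=1}^T\left(1-\tfrac14\nu_t\gamma_t^2\right). \tag{3}$$

No other argument can establish (1), because it fails for every $\lambda\ge0$.

In this paper we prove (3) with $1/2$ in place of $1/4$, for all $k$, all $\lambda$, and arbitrary codes and weak classifiers. This is the largest constant possible in that generality. The proof works directly with the numbers stored by the algorithm, consists of two displayed computations, and uses no outside result.

We discuss earlier analyses in Sect. 2 and state the bounds in Sect. 3. The counterexamples are in Sect. 4, followed by a summary in Sect. 5. The appendices contain the complete proofs of the bounds.

## 2 Related Work

The standard analysis of AdaBoost bounds the training error by an exponential potential and computes how much the potential shrinks in each round (Freund and Schapire 1997; Schapire and Singer 1999). Schapire et al. (1998) extended it to margins. The method was carried over to output codes in AdaBoost.OC (Schapire 1997) and AdaBoost.ECC (Guruswami and Sahai 1999); see Sun et al. (2007) for the relation between the two. Our proof follows the same outline. For $\lambda=0$ the algorithm below is AdaBoost.ECC, and our argument reduces to the usual one.

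The closest work is that of Jin and Zhang (2007), which builds on their conference paper (Jin and Zhang 2005). We know of no later proof of their bound. Our potential is theirs, up to scaling. To control it, they apply Jensen's inequality to the reciprocal, expand a product of sums, apply convexity of the exponential, and recombine three sums. One step of this chain is invalid. The second inequality of their Eq. (6) bounds a product $(\sum_y\mu_ye^{u_y})(\sum_y\mu_ye^{-u_y})$ from above by $(\sum_y\mu_y)^2$, whereas Cauchy–Schwarz gives the reverse. The final bound in their Eq. (6) is nevertheless true, and our one-line estimate recovers it.

That estimate is a form of the tangent-line inequality for the concave function $r/(1+\lambda r)$. Linearizing a concave function of a loss is a familiar device of majorization–minimization. It has been applied to robust boosting by Wang et al. (2017) and Wang (2021). Our observation is that in the variables of MSmoothBoost this step is immediate and produces exactly the weights given to the weak learner.

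## 3 A Direct Analysis of Smoothed Boosting

Let $(x_1,y_1),\dots,(x_m,y_m)$ be training examples with labels in a set $\mathcal Y$ of size $k\ge2$. The algorithm keeps a positive number $\mu_t(y|x_i)$ for each example and class. In round $t$ it uses a coding function $f_t:\mathcal Y\to\{-1,1\}$. Suppressing the index $t$, we write

$$p_i=\mu_t(y_i|x_i),\qquad q_i=\sum_{y\ne y_i}\mu_t(y|x_i),\qquad b_i=\sum_{y:\,f_t(y)\ne f_t(y_i)}\mu_t(y|x_i).$$

These are the masses of the true class, of the wrong classes, and of the classes that the code separates from the true one. Figure 1 gives the algorithm in this notation, with its two normalizations of the example weights merged into one.

> Start with $\mu_1(y|x_i)=1/(1+\lambda(k-1))$ for all $i$ and $y$.
>
> For $t=1,\dots,T$:
>
> 1. Choose a coding function $f_t$.
> 2. Set $D_t(i)=p_ib_i/\sum_jp_jb_j$.
> 3. Obtain a classifier $h_t$ with values in $\{-1,1\}$, and set $\epsilon_t=\sum_{i:\,h_t(x_i)\ne f_t(y_i)}D_t(i)$.
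> 4. Set $\alpha_t=\frac14\ln\frac{1-\epsilon_t}{\epsilon_t}$.
> 5. Multiply each $\mu_t(y|x_i)$ by $e^{\alpha_tf_t(y)h_t(x_i)}$. For each $i$, rescale the results to obtain $\mu_{t+1}(\cdot|x_i)$ with
> $$\mu_{t+1}(y_i|x_i)+\lambda\sum_{y\ne y_i}\mu_{t+1}(y|x_i)=1.$$
>
> Predict a class that maximizes $\Phi_T(y,x)=\sum_{t=1}^T\alpha_tf_t(y)h_t(x)$.

**Fig. 1** The MSmoothBoost algorithm of Jin and Zhang (2007)

We assume only that these steps are defined, that is, each $f_t$ is nonconstant and $0<\epsilon_t<1$. The quantities in (1) are

$$\gamma_t=1-2\epsilon_t,\qquad \nu_t=\frac{\sum_ip_ib_i}{\sum_iq_i}.$$

Two facts can be read off from the initialization and Step 5:

$$p_i+\lambda q_i=1\ \text{ at all times},\qquad \mu_{T+1}(\cdot|x_i)\propto e^{\Phi_T(\cdot,x_i)}. \tag{4}$$

Since $0<p_i\le1$ and $0<b_i\le q_i$, we have $0<\nu_t\le1$.

### 3.1 Bounds for Training and Margin Errors

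Let $err_T$ be the fraction of examples for which $\Phi_T(y,x_i)\ge\Phi_T(y_i,x_i)$ for some $y\ne y_i$. Ties count as errors, which only strengthens the upper bounds.

**Theorem 1** *For every $\lambda\ge0$, every run of the algorithm in Fig. 1 satisfies*

$$err_T\le C\prod_{t=1}^T\rho_t\le C\prod_{t=1}^T\left(1-\tfrac12\nu_t\gamma_t^2\right), \tag{5}$$

*where $C$ is given by (2) and $\rho_t=1-\nu_t\bigl(1-\sqrt{1-\gamma_t^2}\bigr)$.*

The factor $C$ equals $1$ for two classes. It never exceeds $k-1$, nor $1+1/\lambda$ when $\lambda>0$. To compare (5) with the original analysis, let $P=\prod_t(1-\nu_t\gamma_t^2/4)$, so that (3) reads $err_T\le CP$. Since $1-2u\le(1-u)^2$, Theorem 1 gives the stronger bound $err_T\le CP^2$. In particular, $err_T\le P$ holds with no leading factor as soon as $P\le1/C$. Theorem 1 is proved in Appendix 1.

The same argument controls margins. Suppose that $A=\sum_t\alpha_t>0$. Let $err_T(\theta)$ be the fraction of examples for which $\Phi_T(y_i,x_i)-\Phi_T(y,x_i)\le\theta A$ for some $y\ne y_i$.

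**Theorem 2** *For $\theta\ge0$, put $E=e^{\theta A}=\prod_t\bigl(\frac{1+\gamma_t}{1-\gamma_t}\bigr)^{\theta/4}$. Then*

$$err_T(\theta)\le\frac{\lambda+E}{1+\lambda}\,C\prod_{t=1}^T\rho_t. \tag{6}$$

Unlike the margin bound of Jin and Zhang (2007, Theorem 2), this bound has no additive term $\lambda/(1+\lambda)$. Appendix 2 proves it and deduces the corrected form of theirs.

## 4 Counterexamples

The following examples justify the two differences between (1) and (5). The proofs of the theorems do not depend on them. Neither example relies on counting ties as errors.

### 4.1 Example (I): The Need for a Leading Factor

For every $\lambda\ge0$ we construct a run with positive edges and training error $1$. This refutes (1), and also refutes $err_T\le\prod_t(1-c\nu_t\gamma_t^2)$ for every $c\in(0,1]$.

Take five classes, two examples with $y_1=1$ and $y_2=2$, and two rounds with $h_1=h_2\equiv-1$. The codes are given in Table 1.

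**Table 1** Coding functions for Example (I)

| $y$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $f_1(y)$ | $+1$ | $-1$ | $-1$ | $+1$ | $+1$ |
| $f_2(y)$ | $-1$ | $+1$ | $-1$ | $+1$ | $+1$ |

In the first round $D_1=(2/5,3/5)$, and $h_1$ errs only on the first example. Thus $\epsilon_1=2/5$. Put $s=e^{2\alpha_1}=\sqrt{3/2}$, so that $1<s<5/4$. The update gives $\mu_2(\cdot|x_i)=(1,s,s,1,1)/N_i$, where

$$N_1=1+\lambda(2s+2),\qquad N_2=s+\lambda(s+3).$$

We have $N_2/N_1\ge\min\{s,(s+3)/(2s+2)\}>17/18$. Hence

$$\frac{D_2(1)}{D_2(2)}=\frac{s+2}{s(1+s)}\left(\frac{N_2}{N_1}\right)^2=\frac{s+2}{s+3/2}\left(\frac{N_2}{N_1}\right)^2>\frac{13}{11}\left(\frac{17}{18}\right)^2>1.$$

Since $h_2$ errs only on the second example, $0<\epsilon_2<1/2$. Both $\alpha_1$ and $\alpha_2$ are therefore positive. Class 3 alone attains the score $\alpha_1+\alpha_2$, so both examples are misclassified. Yet each factor $1-c\nu_t\gamma_t^2$ lies in $(0,1)$.

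### 4.2 Example (II): Optimality of the Constant 1/2

We show that $err_T\le K\prod_t(1-c\nu_t\gamma_t^2)$ fails for every $c>1/2$ and every constant $K$. We use the classical construction with independent errors, for which a majority vote errs with a binomial tail probability (cf. Freund 1995; Freund and Schapire 1997).

Let $k=2$ and $\lambda=0$, so that $C=\nu_t=1$. Choose a rational $\epsilon=a/n<1/2$ so close to $1/2$ that $\gamma=1-2\epsilon$ satisfies

$$0<1-c\gamma^2<\sqrt{1-\gamma^2}.$$

Let $T=2j+1$, and take all points of $\{1,\dots,n\}^T$ as examples, with arbitrary labels. Let $h_t$ err exactly on the points whose $t$-th coordinate is at most $a$.

The weights $D_t$ depend only on the first $t-1$ coordinates, so $\epsilon_t=\epsilon$ in every round. The final classifier is thus an unweighted majority vote. The largest binomial coefficient is at least $2^T/(T+1)$, and so

$$err_T\ge\binom{T}{j+1}\epsilon^{j+1}(1-\epsilon)^j\ge\frac{\epsilon}{j+1}(1-\gamma^2)^j.$$

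It follows that $err_T/(1-c\gamma^2)^T\to\infty$.

For fixed examples, codes and weak classifiers, the scores, $\nu_t$ and $\gamma_t$ are continuous in $\lambda$. There are no ties here, so each violation persists for all sufficiently small $\lambda>0$.

## 5 Conclusion

The training error bound for MSmoothBoost follows from the usual AdaBoost computation and one elementary inequality. This repairs the published theorem, improves the rate given by its original argument, and also yields a margin bound. Some leading factor is necessary, and $1/2$ is the best rate constant valid for all $\lambda$. We have not determined the best constants for each fixed $\lambda>0$.

## Appendix 1 Proof of Theorem 1

*Proof* Let $Q_t=\sum_iq_i$ be the total mass of the wrong classes at the start of round $t$. By the definitions of $D_t$ and $\nu_t$, we have $p_ib_i=\nu_tQ_tD_t(i)$.

A factor common to all classes cancels in Step 5. That step therefore amounts to multiplying the terms of $b_i$ by $e^{-2\alpha_tf_t(y_i)h_t(x_i)}$, leaving the other terms alone, and rescaling. Before rescaling, $p_i$ is unchanged and $q_i$ changes by

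$$\delta_i=b_i\left(e^{-2\alpha_tf_t(y_i)h_t(x_i)}-1\right).$$

By (4), the rescaling divides by $p_i+\lambda(q_i+\delta_i)=1+\lambda\delta_i>0$. The total change in $q_i$ is thus

$$\frac{q_i+\delta_i}{1+\lambda\delta_i}-q_i=\frac{p_i\delta_i}{1+\lambda\delta_i}\le p_i\delta_i, \tag{7}$$

where the inequality is just $\delta_i\le\delta_i+\lambda\delta_i^2$. Summing over $i$ and using $e^{2\alpha_t}=\sqrt{(1-\epsilon_t)/\epsilon_t}$ gives

$$Q_{t+1}-Q_t\le\nu_tQ_t\left((1-\epsilon_t)e^{-2\alpha_t}+\epsilon_te^{2\alpha_t}-1\right)=\nu_tQ_t\left(\sqrt{1-\gamma_t^2}-1\right). \tag{8}$$

That is, $Q_{t+1}\le\rho_tQ_t$.

After the last round, (4) shows that each example counted in $err_T$ has $p_i\le q_i$, and hence $1=p_i+\lambda q_i\le(1+\lambda)q_i$. Since $(1+\lambda)Q_1=mC$, we obtain $m\cdot err_T\le(1+\lambda)Q_{T+1}\le mC\prod_t\rho_t$. The second inequality in (5) follows from $\sqrt{1-\gamma_t^2}\le1-\gamma_t^2/2$. □

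## Appendix 2 Proof of Theorem 2

*Proof* After the last round, (4) shows that each example counted in $err_T(\theta)$ has $p_i\le Eq_i$, and hence $1\le(\lambda+E)q_i$. Summing gives $m\cdot err_T(\theta)\le(\lambda+E)Q_{T+1}$. The bound on $Q_{T+1}$ from Appendix 1 now yields (6). □

To recover the form used by Jin and Zhang, write $B=C\prod_t\rho_t$. Since $err_T(\theta)\le1$ and $E\ge1$,

$$err_T(\theta)\le\frac{err_T(\theta)+\lambda}{1+\lambda}\le\frac{(\lambda+E)B}{(1+\lambda)^2}+\frac{\lambda}{1+\lambda}\le\frac{\bigl(\lambda(2+\lambda)+E^{16}\bigr)B}{(1+\lambda)^2}+\frac{\lambda}{1+\lambda}.$$

This is their Eq. (15), with the corrected training bound $B$ in place of the product in (1).
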